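\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T_H}
\newcommand{\n}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{THE SMOOTHNESS THRESHOLD FOR OPTIMAL ESTIMATION WITH LINEARIZED FULLY CONNECTED NEURAL NETWORKS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{tang} shows that fully connected ReLU networks of width $H\asymp n^{d/(4\beta+2d)}$ estimate a $\beta$-smooth function of $d$ variables at the optimal rate, up to a logarithmic factor. The underlying approximation is a bilinear form in two families of carefully placed units. The derivative of a network with respect to a dense layer has the same form, so we ask for which $\beta$ randomly placed units do equally well. We answer this for the linearization, in all weights, of a fully connected network of any fixed depth at the looks-linear Gaussian initialization. For $d\ge6$ and integer $\beta$, the same width gives the optimal rate if and only if $\beta\le(d+6)/4$. Up to this threshold the approximation error is of order $H^{-2\beta/d}$, with no logarithmic loss. Beyond it the error saturates: no smooth function other than an affine one is approximated better than $H^{-1/2-3/(d-1)-o(1)}$.
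\end{abstract}

\section{Introduction}

Working in the framework of \citet{flm}, \citet{tang} proves that fully connected networks with the rectified linear unit (ReLU) attain the rate of \citet{stone}, up to a logarithmic factor. The main step takes the square root of the width of the approximating network of \citet{yarotsky}. The coordinates are split into two halves, $H$ fixed functions of each half are computed, and one $H\times H$ matrix combines their products. Only this matrix depends on the target function. In effect, $O(H)$ units per layer generate a linear sieve of dimension $H^2$.

Every fully connected network carries such a sieve before it is trained. The derivative of the output with respect to the weight joining two units is a function attached to the first unit times a function attached to the second. The span of all the derivatives is the model fitted in the lazy, or tangent kernel, regime of training \citep{jacot,chizat}. It is therefore natural to ask when the placement of the units matters. For which smoothness $\beta$ does the sieve supplied by a random initialization match the one built by hand?

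This note finds a threshold at $\beta_*=(d+6)/4$. We use the looks-linear initialization of \citet{balduzzi}, which rests on the identity $x=\sigma(x)-\sigma(-x)$ that \citet{tang} also uses to pass values between layers. For $\beta\le\beta_*$ the random sieve has the best order of approximation that its dimension allows. Above $\beta_*$ it saturates. Even $x_1^2$ is then approximated with an error of at least $H^{-1/2-3/(d-1)-o(1)}$, at every fixed depth and with unrestricted coefficients. For integer $\beta$ and $d\ge6$, the two bounds leave no case undecided.

For the upper bound, we cancel neighboring units against each other to obtain functions supported on thin tubes. We represent the target as a superposition of tubes and sample the representation. Sampling an integral representation is the method of Maurey and \citet{barron}. Here each unit is shared by many tubes, so the estimator is a $U$-statistic and we bound its variance following \citet{hoeffding}. For the lower bound, we build a test function that is almost orthogonal to the whole sieve but not to the target. It has one thin oscillating layer along each hyperplane of the network.

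When all weights may be chosen freely, the rate $H^{-2\beta/d}$ is known from \citet{shen} for $\beta\le1$, and from \citet{kohler} and \citet{lu} for all $\beta$ up to logarithms; see \citet{nagler} for recent refinements. For random hidden units, the closest results concern one hidden layer. There the linear model has dimension $O(H)$, so the optimal estimation rate requires the square of the width above \citep[see][for random features in general]{bach,rudi}. \citet{liu} obtain the error $(H/\log H)^{-\beta/d}$ for $\beta\le(d+3)/2$, and \citet{mao} prove saturation at that order for quasi-uniform units on the sphere. Our exponents are theirs with $d$ replaced by $d/2$. For deep networks, \citet{bombari} show that about $\sqrt n$ units make the tangent kernel well conditioned on $n$ points. Their result concerns interpolation, with smooth activations and an input dimension that grows with the width. We know of no earlier saturation theorem for the finite-width tangent space of a deep network.

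Section \ref{sec:dnn} describes the setting and states the approximation results. Section \ref{sec:est} applies them to regression, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

We write $\Omega=[-1,1]^d$ and $\sigma(t)=\max(t,0)$. The norms of $L_2(\R^d)$ and $L_2(\Omega)$ are $\|\cdot\|$ and $\|\cdot\|_\Omega$, and $\dist$ is the distance in $L_2(\Omega)$. The Sobolev norm is $\|f\|_\beta^2=(2\pi)^{-d}\int(1+|\xi|^2)^\beta|\hat f(\xi)|^2d\xi$. The population and sample norms are $\|\cdot\|_{L_2(X)}$ and $\|\cdot\|_n$. We put $\Delta_tg=g(\cdot+t)-g$. An affine function on $\R^d$ is identified with its coefficient vector in $\R^{d+1}$.

\section{Linearized deep neural networks}\label{sec:dnn}

We first recall the result of \citet{tang}. We then define the random sieve and state our bounds.

\subsection{Settings and results in \citet{tang}}

A multilayer perceptron (MLP) with $L$ hidden layers is
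\[
f_{\rm MLP}(x)=W_L\,\sigma\bigl(\cdots\sigma(W_1\sigma(W_0x+b_0)+b_1)\cdots\bigr)+b_L .
\]
For $\beta\in\mathbb N_+$, let $\mathcal W^{\beta,\infty}(\Omega)$ be the set of functions whose weak derivatives of order at most $\beta$ are bounded by one. Each of them has an extension to $\R^d$ with $\|f\|_\beta\le C(d,\beta)$. We quote the following for comparison only.

\begin{theorem}[{\citealp[Theorems 3 and 4]{tang}}]
MLPs of width $O(\epsilon^{-d/(2\beta)})$ and depth $O(1+\log(1/\epsilon))$ approximate every function in $\mathcal W^{\beta,\infty}(\Omega)$ uniformly within $\epsilon$. Under the sampling and loss assumptions of \citet{flm}, the empirical risk minimizer over MLPs of width $\asymp n^{d/(4\beta+2d)}$ and depth $\asymp\log n$ has squared error $O(n^{-2\beta/(2\beta+d)}\log^4n)$ with high probability.
\end{theorem}

\subsection{Our approach}

Fix $L\ge2$. Define affine maps $z_1,\dots,z_L:\R^d\to\R^H$ and $z_{L+1}:\R^d\to\R$ by
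\[
z_1(x)=V_0x+c_0,\qquad z_{l+1}=V_lz_l+c_l\quad(1\le l\le L).
\]
All entries are independent. Those of $V_0$ and of the $c_l$ are $N(0,1)$, and those of $V_1,\dots,V_L$ are $N(0,1/H)$. The looks-linear initialization of an MLP of width $2H$ is
\[
W_0=\begin{pmatrix}V_0\\-V_0\end{pmatrix},\qquad
W_l=\begin{pmatrix}V_l&-V_l\\-V_l&V_l\end{pmatrix}\quad(0<l<L),\qquad
W_L=(V_L,\,-V_L),
\]
with $b_l=(c_l,-c_l)$ for $l<L$ and $b_L=c_L$. Hidden layer $l$ then outputs $\sigma(z_l)$ and $\sigma(-z_l)$.

Let $\T$ be the span of the partial derivatives of $f_{\rm MLP}$ at this point with respect to all weights and biases, each varied separately. Then $\dim\T\le CH^2$. The derivative of the output with respect to the value of the unit $\sigma(\pm z_{l,i})$ is the constant $\pm(V_L\cdots V_l)_i$, which is almost surely nonzero. So the derivative with respect to a weight entering this unit is a nonzero multiple of $\one[\pm z_{l,i}>0]$ times the value of the unit it leaves. List the functions $z_{l,i}$, $l\le L$, as $\ell_1,\dots,\ell_K$ with $K=LH$, and put $g_k=\one[\ell_k>0]$. Up to null sets,
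\begin{equation}\label{eq:incl}
\spn\{\one[z_{2,i}>0]\,\sigma(z_{1,j})\}_{i,j}\ \subseteq\ \T\ \subseteq\ 
\mathcal U\coloneqq\spn\{q,\ g_kq,\ g_k\sigma(\ell_l):q\text{ affine},\ k\ne l\}.
\end{equation}
The upper bound uses only the smallest of these spaces, and the lower bound holds for the largest.

\begin{theorem}[Optimal Approximation]\label{th:up}
Let $d\ge5$ and $0<\beta\le\beta_*=(d+6)/4$. There is a constant $C=C(d,L,\beta)$ such that, for every $H$ and $f$,
\[
\E\,\dist^2(f,\T)\le C\,H^{-4\beta/d}\,\|f\|_\beta^2 .
\]
\end{theorem}

\begin{remark}
No random space of dimension at most $CH^2$ has a better order. Take $J\approx2CH^2$ disjoint congruent bumps of diameter $\asymp J^{-1/d}$ and height $\asymp J^{-\beta/d}$. Their squared distances to the space add up to at least half of their total squared norm. So some signed sum of the bumps has expected squared distance $\gtrsim H^{-4\beta/d}$.
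\end{remark}

At $\beta=\beta_*$ the error in Theorem \ref{th:up} is $H^{-1/2-3/d}$. Further smoothness gains almost nothing.

\begin{theorem}[Saturation]\label{th:low}
Let $d\ge5$ and $\epsilon>0$, and let $f\in C^\infty(\Omega)$ be any function that is not affine. With probability tending to one as $H\to\infty$,
\[
\dist(f,\T)\ \ge\ \dist(f,\mathcal U)\ \ge\ H^{-\frac12-\frac3{d-1}-\epsilon}.
\]
\end{theorem}

\begin{remark}
The exponent has a simple informal reading. A curved function forces kinks of size about $1/H$ on about $H$ hyperplanes. The $H^2$ coefficients can hide these kinks at frequencies below $R=H^{2/d}$. Above $R$ they leave a squared error of $H\cdot H^{-2}R^{-3}=H^{-1-6/d}$, which equals $H^{-4\beta/d}$ at $\beta=\beta_*$. By contrast, $H$ well placed units in a single layer approximate $x_1^2$ within $O(H^{-2})$.
\end{remark}

\section{Estimation on both sides of the threshold}\label{sec:est}

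\begin{assumption}\label{a:1}
The pairs $(y_i,x_i)$, $i\le n$, are independent copies of $(Y,X)\in[-M,M]\times\Omega$ and are independent of the initialization. The covariate $X$ has a bounded density, and $f_*=\E[Y\mid X=\cdot\,]$ lies in $\mathcal W^{\beta,\infty}(\Omega)$ with $\beta\in\mathbb N_+$.
\end{assumption}

Let $\hat f$ be a least squares estimator over $\T$, clipped to $[-M,M]$. It is computed by one linear regression.

\begin{theorem}[Smoothness Threshold]\label{th:est}
Let $d\ge6$, $\beta\in\mathbb N_+$ and $H\asymp n^{d/(4\beta+2d)}$.
\begin{enumerate}
\item[(a)] If $\beta\le(d+6)/4$, then under Assumption \ref{a:1},
\[
\E\|\hat f-f_*\|_{L_2(X)}^2\le Cn^{-\frac{2\beta}{2\beta+d}}\log n
\qquad\text{and}\qquad
\E\|\hat f-f_*\|_n^2\le Cn^{-\frac{2\beta}{2\beta+d}} .
\]
\item[(b)] If $\beta>(d+6)/4$, let $X$ be uniform and $f_*(x)=x_1^2/2$. There is $c>0$ such that, with probability tending to one,
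\[
\inf_{v\in\T}\|v-f_*\|_{L_2(X)}^2\ \ge\ n^{-\frac{2\beta}{2\beta+d}+c}.
\]
This remains true if $H$ is multiplied by any power of $\log n$.
\end{enumerate}
\end{theorem}

Part (b) covers every estimator with values in $\T$, however it is regularized. Clipping does not explain the contrast between the two parts. For uniform $X$, the $L_2(\Omega)$ projection of $\hat f$ onto $\T$ also satisfies the first bound in (a), by the triangle inequality and Theorem \ref{th:up}.

For example, in dimension ten the linearized network is optimal for $\beta=1,2,3,4$ and for no larger integer. Networks with freely chosen weights are optimal at this width, up to logarithms, for all $\beta$. Above the threshold they therefore beat their own linearization by a power of $n$, on an ordinary Sobolev ball.

\section{Conclusion}\label{sec:con}

For $d\ge6$, random units can replace the tensor product construction of \citet{tang} exactly when the integer $\beta$ is at most $(d+6)/4$. Three questions remain open. First, the saturation exponent is located only between $\frac12+\frac3d$ and $\frac12+\frac3{d-1}$. So the threshold for real $\beta$ lies between $\beta_*$ and $\beta_*+\frac3{2(d-1)}$, and we expect the first value. Second, we have not classified the dimensions $d\le5$. Third, both proofs use that each unit switches on a hyperplane. Under an initialization with all weights independent, the deeper units switch on bent surfaces, and our arguments do not apply.

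\appendix

\section{Lemmas}

\subsection{The random hyperplanes}

The \emph{direction} of an affine function is its coefficient vector scaled to unit length. Let
\[
\mathcal S_m=\spn\{\one[\ell_i>0]\,\sigma(\ell_j'):i,j\le m\},
\]
where the $2m$ directions are independent and uniform on the sphere. We call the $\ell_i$ \emph{gates} and the $\ell'_j$ \emph{kinks}. Only their directions affect $\mathcal S_m$.

\begin{lemma}\label{le:random}
The functions $z_{l,i}$ can be modified on an event of probability at most $Ce^{-cH}$ so that any three of their directions have a joint density bounded by $C$. Moreover, on an enlarged probability space, $\T\supseteq\mathcal S_{\lfloor cH\rfloor}$ with probability at least $1-Ce^{-cH}$.
\end{lemma}

\begin{proof}
Given the earlier layers, the vectors $z_{l+1,i}$ are independent centered Gaussians with covariance $H^{-1}\sum_jz_{l,j}z_{l,j}'+e_0e_0'$, where $e_0$ is the constant function one. The first layer has covariance $I$. Sample covariances concentrate in the fixed dimension $d+1$. Hence, with probability $1-Ce^{-cH}$, all these matrices have spectrum in a fixed interval $[1/C,C]$. Replace any that does not by $I$. Each direction then has a conditional density, given all earlier vectors, that is bounded above and below relative to the uniform law. This gives the first claim.

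The directions of the first layer are uniform. Given that layer, each direction of the second layer is a mixture that takes a uniform value with a fixed probability $c'>0$. So at least $c'H/2$ of them are independent uniform directions, independent of the first layer, except with probability $e^{-cH}$. Now use \eqref{eq:incl}.
\end{proof}

\subsection{Lemma used in Appendix \ref{pf:up}}

Fix a radial function $w\in C_c^\infty(\R^d)$ that equals one on $\Omega$.

\begin{lemma}\label{le:band}
Let $d\ge3$, $0<\nu_0\le1$ and $\nu\ge\nu_0$. Let $f\in L_2(\R^d)$ be real. Suppose that $\hat f$ is supported on the part of $\{\nu/2\le|\xi|\le\nu\}$ that makes an angle at most $1/100$ with a fixed line. Then there is a random $v\in\mathcal S_{(d+2)m}$ such that, for all $t\in\R^d$,
\[
\E\bigl\|\Delta_t^2\bigl(w(f-v)\bigr)\bigr\|^2\le C(d,\nu_0)\Bigl(\frac{\nu^{d+1}}{m^2}|t|+\frac{\nu^4}{m}|t|^3\Bigr)\|f\|^2 .
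\]
\end{lemma}

\begin{proof}
After a rotation the line is the first axis. Write $x=(x',y)\in\R^2\times\R^{d-2}$ and $\xi=(\xi',\xi'')$. The variable $y$ is kept in a fixed bounded set, except inside Fourier transforms. Implicit constants depend on $d$ and $\nu_0$. Put
\[
\delta=\max\{1/\nu,\ m^{-1/(d-1)}\},\qquad \theta=1/(\nu\delta)\in(0,1].
\]
Thus $m\delta^{d-1}\ge1$ and $\delta\lesssim1$. In \emph{Case I}, $\delta=1/\nu$ and $\theta=1$. Otherwise we are in \emph{Case II}, where $m\delta^{d-1}=1$.

\medskip\noindent\textbf{Step 1: two box splines.}
Define a compactly supported function $\Psi(p,q)$ on $\R^2$ by
\begin{align*}
\text{I:}\quad\Psi&=\sum_{\varepsilon\in\{0,1\}^3}(-1)^{|\varepsilon|}\,\one[p>\varepsilon_1+\varepsilon_3]\,\{\sigma(q-\varepsilon_2-\varepsilon_3)-\sigma(q-p+\varepsilon_1-\varepsilon_2)\},\\
\text{II:}\quad\Psi&=(\one[p>0]-\one[p>\theta])\,\{\sigma(q)-2\sigma(q-1)+\sigma(q-2)\}.
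\end{align*}
The first is the third difference of $\min(\sigma(p),\sigma(q))$ along $(1,0)$, $(0,1)$ and $(1,1)$. This is the Courant hat function \citep{deboor}. With $E(z)=(1-e^{-iz})/(iz)$, the Fourier transform $\hat\Psi(\zeta)$ equals $E(\zeta_1)E(\zeta_2)E(\zeta_1+\zeta_2)$ in Case I and $\theta E(\theta\zeta_1)E(\zeta_2)^2$ in Case II.

Expand $\Psi=\sum_kc_k\one[\gamma_k>0]\sigma(\alpha_k)$, with $\gamma_k$ and $\alpha_k$ the affine functions displayed above. The formulas give three properties.
\begin{enumerate}
\item[(P1)] For each $\gamma$, $\sum_{k:\gamma_k=\gamma}c_k\alpha_k=0$.
\item[(P2)] For each $\alpha$, $\sum_{k:\alpha_k=\alpha}c_k=0$.
\item[(P3)] In Case I, $\sum_{k:\gamma_k=\gamma}c_k\sigma(\alpha_k)$ vanishes on $\{\gamma=0\}$.
\end{enumerate}
In Case I, (P1) follows by summing over $\varepsilon_2$. For (P2), sum over $\varepsilon_1$ for the first kink and over $\varepsilon_3$ for the second. For (P3), note that the two kinks differ by the gate.

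\medskip\noindent\textbf{Step 2: tubes.}
For an affine function of $u=(u',y)$, call the vector in $\R^2$ of coefficients of $u'$ its \emph{normal}. A \emph{shape} is a list $\omega=(\n_0,\n_1,\kappa_2,\dots,\kappa_{d+3})$. Its law $\mu$ is uniform on the product of the following boxes.
\begin{itemize}
\item The vector $\n_0$ lies in $[1,1.01]\times[-0.1,0.1]$, and $\n_1$ lies in a small box around $(0,1)$.
\item The affine function $\kappa_2$ lies in a small box around $u_1+u_2/3$.
\item The affine functions $\kappa_3,\dots,\kappa_{d+3}$ lie in small boxes around a fixed basis of the affine functions on $\R^d$. The normals of this basis are $(p_s,1)$, with distinct $p_s\in[1/4,1/2]$.
\end{itemize}
For each $k$, let $\kappa_0$ and $\kappa_1$ be $\gamma_k$ and $\alpha_k$ evaluated at $(\n_0\cdot u',\n_1\cdot u')$. Their normals are $\n_0$ and either $\n_1$ or $\n_1-\n_0$. We refer to $s=0,\dots,d+3$ as \emph{slots}. Slots $0$ and $2$ hold gates and the others hold kinks. If the boxes are small enough, the $d+4$ normals are pairwise uniformly transversal, and $\kappa_1=\sum_{s\ge3}a_s\kappa_s$ with bounded $a_s$. Define
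\[
\varphi_k=\bigl(\one[\kappa_0>0]-\one[\kappa_2>0]\bigr)\Bigl(\sigma(\kappa_1)-\sum_{s\ge3}a_s\sigma(\kappa_s)\Bigr).
\]
The first factor vanishes when the two gates have the same sign, hence outside $\{|u_1|\le0.4|u_2|+C\}$. The second vanishes when all the kinks have the same sign, hence outside $\{|u_2|\le2|u_1|+C\}$. So $\varphi_k$ is supported in $\{|u'|\le C\}$. The $a_s$ are linear in $\kappa_1$, and therefore (P1) and (P2) give
\begin{equation}\label{eq:sum}
\sum_kc_k\varphi_k(u)=\Psi_\omega(u')\coloneqq\Psi(\n_0\cdot u',\n_1\cdot u').
\end{equation}

By a \emph{profile} we mean a sum of boundedly many terms $z(u)\prod_\kappa\one[\kappa(u)>0]$. Here $z$ has bounded derivatives and vanishes for $|u'|\ge C$, and the boundedly many $\kappa$ are affine with bounded coefficients and normals of length $\gtrsim1$. Multiplying by a smooth cutoff in $u'$ shows that $\varphi_k$ is a profile. Every profile satisfies, for each $y$ and $|h|\lesssim1$,
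\begin{equation}\label{eq:prof}
\int|\varphi(u)|^2du'\lesssim1,\qquad\int|\varphi(u+h)-\varphi(u)|^2du'\lesssim|h| .
\end{equation}
For an affine map $\lambda(y)=b+Py$ into $\R^2$, put $u_\lambda(x)=((x'-\lambda(y))/\delta,\,y)$. The function $\varphi_k\circ u_\lambda$ is supported on a tube of radius $O(\delta)$ around $\{x'=\lambda(y)\}$.

\medskip\noindent\textbf{Step 3: representation of $f$.}
On the support of $\hat f$ we have $0.49\nu\le|\xi_1|\le\nu$ and $|\xi_2|\le0.011|\xi_1|$. For such $\xi'$ let
\[
A(\xi')=\{\omega:\ 0.01\le|\det(\n_0,\delta\xi')|\le0.02\}.
\]
Varying the second coordinate of $\n_0$ shows that $\mu(A(\xi'))\asymp\theta$. For $\omega\in A(\xi')$, write $\delta\xi'=\zeta_1\n_0+\zeta_2\n_1$. Then $|\theta\zeta_1|\le2$ and $|\zeta_2|\le0.1$. So the Fourier transform $Q_\omega(\xi')$ of $\Psi_\omega(\cdot/\delta)$ satisfies $|Q_\omega(\xi')|\asymp\delta^2\theta$.

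Let $P_1,P_2$ be the rows of $P$. Define a real function $F(\lambda,\omega)$ through its Fourier transform in $b$:
\[
\hat F(\xi',P,\omega)=\Bigl(\frac{|\xi_1|}{2\pi}\Bigr)^{d-2}\one[P_2\in[0,1]^{d-2}]\ \hat f(\xi',-P'\xi')\ \frac{\one[\omega\in A(\xi')]}{\mu(A(\xi'))\,Q_\omega(\xi')} .
\]
It vanishes unless $P$ is bounded. We claim that
\begin{equation}\label{eq:rep}
\begin{gathered}
f(x)=\iint F(\lambda,\omega)\,\Psi_\omega\Bigl(\frac{x'-\lambda(y)}\delta\Bigr)\,d\lambda\,d\mu,\\
\iint F^2\,d\lambda\,d\mu\lesssim\frac{\nu^{d+1}}{\delta}\|f\|^2 .
\end{gathered}
\end{equation}
Indeed, the Fourier transform in $x'$ of the first integral is $\iint\hat FQ_\omega e^{-i\xi'\cdot Py}\,dP\,d\mu$. Integrate over $\omega$, and substitute $\xi''=-P'\xi'$ for $P_1$, with Jacobian $|\xi_1|^{d-2}$. The result is the Fourier transform of $f$ in $x'$. The same substitution bounds the second integral by $C\nu^{d-2}\theta^{-1}(\delta^2\theta)^{-2}\|f\|^2$, which proves \eqref{eq:rep}.

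We will need one more property. Let $\tau$ be a unit vector orthogonal to the normal of any slot. On the support of $\hat F$,
\begin{equation}\label{eq:spec}
1/\delta\lesssim|\xi'\cdot\tau|\le\nu .
\end{equation}
For slot $0$ this is the definition of $A(\xi')$. The other normals make an angle bounded below with $\xi'$.

\medskip\noindent\textbf{Step 4: sampling.}
Write $\kappa_s=\n_{(s)}\cdot u'+e_s(y)$, and put
\begin{equation}\label{eq:ell}
\ell_s(x)=\delta\kappa_s(u_\lambda(x))=\n_{(s)}\cdot x'-\n_{(s)}\cdot\lambda(y)+\delta e_s(y).
\end{equation}
For each $k$, the map $(\lambda,\omega)\mapsto\boldsymbol\ell=(\ell_0,\dots,\ell_{d+3})$ is an injective change of variables. The pair $(\ell_0,\ell_1)$ determines $(\n_0,\n_1,\lambda)$, and each remaining $\ell_s$ then determines $\kappa_s$. By \eqref{eq:sum} and \eqref{eq:rep}, $f=\int Z(\boldsymbol\ell)\,d\boldsymbol\ell$. Here $Z(\boldsymbol\ell)\,d\boldsymbol\ell$ is the sum over $k$ of the images of the function-valued measures $c_kF\,(\varphi_k\circ u_\lambda)\,d\lambda\,d\mu$.

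Each $Z(\boldsymbol\ell)$ is a linear combination of functions $\one[\ell_s>0]\sigma(\ell_{s'})$, with $s$ a gate slot and $s'$ a kink slot. Only tubes with bounded $\lambda$ meet the support of $w$. Hence $wZ$ vanishes outside $D^{d+4}$ for a fixed centered ball $D\subset\R^{d+1}$.

Draw $m$ independent uniform points of $D$ for each slot, by attaching independent radii to the given directions. Let $v$ be the average of $|D|^{d+4}Z$ over the $m^{d+4}$ resulting tuples. Then $v\in\mathcal S_{(d+2)m}$ and $\E[wv]=wf$. For a set $S$ of slots, let $Z_S(\boldsymbol\ell_S)$ be the integral of $Z$ over the other slots. Among all pairs of index tuples, those that agree exactly on $S$ form a fraction at most $m^{-|S|}$. Their covariance is at most the second moment of the conditional expectation given $\boldsymbol\ell_S$. Therefore
\begin{equation}\label{eq:hoef}
\E\|\Delta_t^2(w(f-v))\|^2\lesssim\sum_{S\ne\emptyset}m^{-|S|}\int\|\Delta_t^2(wZ_S)\|^2\,d\boldsymbol\ell_S .
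\end{equation}

\medskip\noindent\textbf{Step 5: the terms with $|S|\ge2$.}
For each $k$, the image of $d\lambda\,d\mu$ under $(\lambda,\omega)\mapsto\boldsymbol\ell_S$ has density at most $C\delta^{-(d-1)(|S|-2)}$. To see this, choose two slots $s,s'\in S$ that include $S\cap\{0,1\}$. The normals have a bounded joint density. By transversality, the map $\lambda\mapsto(\n_{(s)}\cdot\lambda,\n_{(s')}\cdot\lambda)$ has Jacobian bounded below. For each remaining slot, the term $\delta e$ in \eqref{eq:ell} has conditional density at most $C\delta^{-(d-1)}$.

By \eqref{eq:prof}, $\|\Delta_t(w\,\varphi_k\circ u_\lambda)\|^2\lesssim\delta|t|$. For $|t|>\delta$ this follows from the bound $\delta^2$ on the squared norm. Apply the Cauchy--Schwarz inequality on each fiber, and use $\|\Delta_t^2g\|\le2\|\Delta_tg\|$. The term of $S$ in \eqref{eq:hoef} is then at most
\[
Cm^{-2}(m\delta^{d-1})^{-(|S|-2)}\,\delta|t|\iint F^2\lesssim\frac{\nu^{d+1}}{m^2}|t|\,\|f\|^2 .
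\]

\medskip\noindent\textbf{Step 6: the terms with $S=\{s\}$.}
Group together the indices $k$ that give the same function $\kappa_s$. For $s\ge2$ there is only one group. Fix a group, and let $\varphi=\sum c_k\varphi_k$ over it. Put $\n=\n_{(s)}$, let $\tau\perp\n$ be a unit vector, and decompose
\[
\lambda=\lambda_\n\,\n/|\n|^2+\lambda_\tau\,\tau,\qquad\lambda_\tau(y)=b_\tau+P_\tau\cdot y .
\]
Given $\omega$, fixing $\ell_s$ amounts to fixing $\lambda_\n$. The contribution of the group to $Z_{\{s\}}$ is the bounded density of $\n$, times $|\n|^{1-d}$, times the conditional mean given $\n$ of
\[
\Theta(x)=\int F\,\varphi(u_\lambda(x))\,d\lambda_\tau .
\]
By Jensen's inequality it is enough to bound $\iint\|\Delta_t^2(w\Theta)\|^2d\lambda_\n\,d\mu$.

Fix $\omega$ and $\lambda_\n$, and put $I=\int F^2d\lambda_\tau$. The substitution $r=\lambda_\tau(y)$ gives
\[
\Theta(x)=\int G(r,y)\,\psi_y(x'-r\tau)\,dr,
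\]
where
\[
G(r,y)=\int F|_{b_\tau=r-P_\tau\cdot y}\,dP_\tau,\qquad
\psi_y(x')=\varphi\Bigl(\frac{x'-\lambda_\n(y)\n/|\n|^2}{\delta},y\Bigr).
\]
Let $\tilde F(\zeta,P_\tau)$ be the Fourier transform of $F$ in $b_\tau$. The transform of $G$ in $r$ is $\int\tilde F(\zeta,P_\tau)e^{-i\zeta P_\tau\cdot y}dP_\tau$. As a function of $y\in\R^{d-2}$, it has squared norm $(2\pi/|\zeta|)^{d-2}\|\tilde F(\zeta,\cdot)\|^2$ and spectrum in $\{|\xi''|\le C|\zeta|\}$. By \eqref{eq:spec}, $1/\delta\lesssim|\zeta|\le\nu$. Since $d\ge3$, the norms in $L_2(\R^{d-1})$ satisfy
\begin{equation}\label{eq:G}
\|G\|^2\lesssim\delta^{d-2}I,\qquad\|G(\cdot,\cdot+h)-G\|^2\lesssim|h|\,\delta^{d-3}I .
\end{equation}

If $\psi$ is supported in a disc of radius $C\delta$, Young's inequality along $\tau$ gives
\[
\Bigl\|\int G(r)\psi(\cdot-r\tau)\,dr\Bigr\|_{L_2(\R^2)}^2\lesssim\delta\,\|\psi\|^2_{L_2(\R^2)}\|G\|^2_{L_2(\R)} .
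\]
By \eqref{eq:prof}, the squared norm of $\psi_y$ is $O(\delta^2)$. For $t=(t',t'')$ with $|t|\le\delta$, that of $\psi_{y+t''}(\cdot+t')-\psi_y$ is $O(\delta|t|)$. Apply the difference $\Delta_t$ first to $\psi_y$ and then to $G$, and use \eqref{eq:G}. This gives
\begin{equation}\label{eq:Theta}
\|w\Theta\|^2\lesssim\delta^{d+1}I,\qquad\|\Delta_t(w\Theta)\|^2\lesssim\delta^d|t|\,I .
\end{equation}
For $|t|>\delta$ the second bound follows from the first. Both hold for any profile $\varphi$ and with any fixed smooth cutoff in place of $w$. By \eqref{eq:rep}, the term of $\{s\}$ in \eqref{eq:hoef} is at most $Cm^{-1}\delta^{d-1}\nu^{d+1}|t|\,\|f\|^2$. In Case II this equals $Cm^{-2}\nu^{d+1}|t|\,\|f\|^2$, and the proof is complete.

\medskip\noindent\textbf{Step 7: one more derivative in Case I.}
The function $\varphi$ of Step 6 is a continuous piecewise affine function plus terms $\one[\kappa>0]\,\alpha$, with $\alpha$ continuous piecewise affine and $|\partial_\tau\kappa|\gtrsim1$. We check this for each slot.
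\begin{itemize}
\item For $s\ge2$, $\varphi=\Psi_\omega$ is continuous.
\item For $s=1$, both gates are transversal to $\n$.
\item For $s=0$, (P1) gives $\varphi=(\one[\kappa_0>0]-\one[\kappa_2>0])\alpha$, where $\alpha$ is the sum in (P3). The product $\one[\kappa_0>0]\alpha$ is continuous by (P3), and $\kappa_2$ is transversal to $\n$.
\end{itemize}
For each gate term and each coordinate $u_j$, choose a bounded $a$ with $(\partial_j-a\partial_\tau)\kappa=0$. Then $\partial_j-a\partial_\tau$ does not differentiate the jump. After multiplying all terms by a smooth cutoff in $u'$, we obtain, as distributions,
\[
\partial_j\varphi=\varphi^{(1)}+\partial_\tau\varphi^{(2)}\qquad\text{with profiles }\varphi^{(1)},\varphi^{(2)} .
\]
Now differentiate $\Theta$. The chain rule gives constant factors $O(1/\delta)$. In the integral that defines $\Theta$, the derivative $\partial_\tau$ equals $-\delta\partial_r$, and we integrate it by parts. So each component of $\nabla\Theta$ is a bounded sum of functions of the same form as $\Theta$, with other profiles, and with $G$ replaced by $G/\delta$ or by a first derivative of $G$. The spectrum of $G$ lies in a ball of radius $C\nu=C/\delta$. These replacements therefore satisfy \eqref{eq:G} with an extra factor $C\nu^2$. By \eqref{eq:Theta},
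\[
\|\Delta_t^2(w\Theta)\|^2\le|t|^2\|\Delta_t\nabla(w\Theta)\|^2\lesssim\nu^2\delta^d|t|^3I .
\]
The term of $\{s\}$ in \eqref{eq:hoef} is thus at most $Cm^{-1}\nu^4|t|^3\|f\|^2$.
\end{proof}

\subsection{Lemmas used in Appendix \ref{pf:low}}

A \emph{flat} is an affine subspace of $\R^d$. An affine function $\ell$ is \emph{$\eta$-far} from a flat $\Lambda$ if its distance to the space of affine functions vanishing on $\Lambda$ is at least $\eta$. It is then also $\eta$-far from every flat containing $\Lambda$. Let $\nabla_\Lambda\ell$ be the gradient along $\Lambda$. For $x_0\in\Lambda\cap\Omega$, the function $\ell-\ell(x_0)-\nabla_\Lambda\ell\cdot(x-x_0)$ vanishes on $\Lambda$. Hence
\begin{equation}\label{eq:far}
|\ell(x_0)|+|\nabla_\Lambda\ell|\ge c(d)\,\eta .
\end{equation}

\begin{lemma}\label{le:osc}
Let $\Sigma$ be a flat. Let $E$ be either $\Sigma$, in which case put $\Lambda=\Sigma$, or a half of $\Sigma$ with boundary $\Lambda$. Let $\ell$ be $\eta$-far from $\Lambda$. Let $\chi$ be bounded and supported in $[-1,1]$, with $\int s^p\chi(s)\,ds=0$ for $0\le p<N$. Then for every $\psi\in C^N(\R^d)$ supported in $\Omega$ and every $R>0$,
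\[
\Bigl|\int_E\psi\,\chi(R\ell)\Bigr|\le C(d,N,\chi)\,\|\psi\|_{C^N}(R\eta)^{-N}.
\]
\end{lemma}

\begin{proof}
We may assume that $R\eta$ is large. Let $c'=c'(d)$ be small. If $|\nabla_\Lambda\ell|\ge c'\eta$, integrate first along $\nabla_\Lambda\ell$, a direction under which $E$ is invariant. On each line the integrand is supported in an interval of length $O(1/(R\eta))$. Subtracting a Taylor polynomial of $\psi$ gives the bound.

Otherwise \eqref{eq:far} shows that $|\ell|>1/R$ on $\Lambda\cap\Omega$. If $E=\Sigma$, the integrand vanishes. If $E$ is a half of $\Sigma$, the convex set $\Sigma\cap\Omega\cap\{|\ell|\le1/R\}$ misses $\Lambda$ and so lies on one side of it. The integral is then either zero or the integral over $\Sigma$, which we have just bounded.
\end{proof}

Scale $\ell_1,\dots,\ell_K$ to unit length, and put $\Sigma_k=\{\ell_k=0\}$. Almost surely these are pairwise nonparallel hyperplanes. Define
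\begin{equation}\label{eq:eta}
\eta_k=\min_{i,j\ne k}\ \min_{a,b\in\R}|\ell_k-a\ell_i-b\ell_j|,\qquad\eta=\min_k\eta_k .
\end{equation}
Thus $\ell_k$ is $\eta_k$-far from $\Sigma_i$ and from $\Sigma_i\cap\Sigma_j$ whenever $i,j\ne k$.

\begin{lemma}\label{le:coef}
Let $\eta>0$, and let $B$ be a ball whose concentric triple $3B$ lies in $\Omega$. Every $v\in\mathcal U$ agrees almost everywhere on $B$ with a function
\[
q_0+\sum_kg_kq_k+\sum_{k\ne l}a_{kl}\,g_k\sigma(\ell_l),\qquad q_k\text{ affine},
\]
in which $|a_{kl}|$ and $|q_k|$, for $k\ge1$, are at most $C(B,d)\,(K/\eta)^{C(d)}\|v\|_\Omega$.
\end{lemma}

\begin{proof}
Start from any representation of $v$ in this form. Suppose that $\Lambda=\Sigma_k\cap\Sigma_l$ meets $2B$. Then $\Lambda\cap\frac52B$ contains a ball of $\Lambda$ of fixed radius. By \eqref{eq:far}, for each other index $i$ the set $\{|\ell_i|\le r\}$ occupies a fraction at most $Cr/\eta$ of this ball. So for $r=c\eta/K$ there is a ball of radius $r$ in $3B$ that is centered on $\Lambda$ and meets no third hyperplane.

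The hyperplanes $\Sigma_k$ and $\Sigma_l$ cut this ball into four wedges, each of which contains a ball of radius $\gtrsim r\eta$. On each wedge $v$ is affine. The four affine pieces therefore have coefficients at most $C(K/\eta)^{C}\|v\|_\Omega$. Their alternating sum is $a_{kl}\ell_l+a_{lk}\ell_k$. This bounds $a_{kl}$ and $a_{lk}$, at the cost of another factor $1/\eta$. Subtract all these terms from $v$.

For each remaining pair, one of the four sign patterns of $(\ell_k,\ell_l)$ does not occur on the convex set $2B$. So $g_kg_l$ is there a linear combination of $1$, $g_k$ and $g_l$. The remainder thus has the form $q_0+\sum g_kq_k$ on $2B$, and its norm obeys a bound of the stated type. If $\Sigma_k$ meets $B$, the same argument applied to the two sides of $\Sigma_k$ inside $2B$ bounds $q_k$. If it does not, then $g_kq_k$ is affine on $B$ and can be absorbed into $q_0$.
\end{proof}

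\section{Proofs}

\subsection{Proof of Theorem \ref{th:up}}\label{pf:up}

Put
\[
\mathcal E(m)=\sup_{\|f\|_{\beta_*}\le1}\E\,\dist^2(f,\mathcal S_m)\le1 .
\]
We show that $\mathcal E(m)\le Cm^{-4\beta_*/d}$, where $4\beta_*/d=1+6/d$. Half of the gates and kinks are used to reduce the norm of the target, and the other half are kept for the remainder.

Let $\|f\|_{\beta_*}\le1$, and let $f^\flat$ be the part of $f$ with frequencies $|\xi|\le\nu_0$. Every derivative of $f^\flat$ is bounded by $C\nu_0^{d/2}$. We may thus fix $\nu_0=\nu_0(d)$ so that $\|wf^\flat\|_{\beta_*}\le1/10$. Let $c>0$ be a small constant. For large $m$, choose $R\in\nu_02^{\mathbb N}$ with $R^{d/2}\asymp cm$. Let $f^\sharp$ be the part of $f$ with $|\xi|>R$, so that $\|f^\sharp\|\le R^{-\beta_*}$.

Split $f-f^\flat-f^\sharp$ into dyadic annuli, and split each annulus into boundedly many symmetric sectors as in Lemma \ref{le:band}. A piece at frequency $\nu$ has norm $O(\nu^{-\beta_*})$. Apply the lemma to every piece, with $\lfloor m/(2d+4)\rfloor$ samples per slot. Let $v\in\mathcal S_{\lfloor m/2\rfloor}$ be the sum of the approximants, and put $r=w(f-f^\flat-f^\sharp-v)$. Since $d\ge5$, we have $2<\beta_*<(d+1)/2$. Minkowski's inequality and two geometric sums give
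\[
\E\|\Delta_t^2r\|^2\lesssim\frac{R^{d+1-2\beta_*}}{m^2}|t|+\frac{|t|^3}{m}.
\]
The mean of $|e^{it\cdot\xi}-1|^4$ over $|t|\le1/\rho$ is bounded below when $|\xi|\ge\rho$. Hence
\begin{equation}\label{eq:tail}
\E\int_{|\xi|\ge\rho}|\hat r|^2\lesssim\frac{R^{d+1-2\beta_*}}{m^2\rho}+\frac1{m\rho^3}.
\end{equation}
Also $\|\Delta_t^2r\|^2=6\|r\|^2$ once $|t|$ exceeds the diameter of the support of $w$. So $\E\|r\|^2$ obeys the bound \eqref{eq:tail} with $\rho=1$.

Write $r=r_{\rm lo}+r_{\rm hi}$, splitting at frequency $R$. Sum \eqref{eq:tail} over dyadic $\rho\le R$ with weights $\rho^{2\beta_*}$, and use $2\beta_*-3=d/2$. We find that
\[
\E\|r_{\rm lo}\|_{\beta_*}^2+R^{2\beta_*}\E\|r_{\rm hi}\|^2\lesssim\frac{R^d}{m^2}+\frac{R^{d/2}}m\lesssim c .
\]
Fix $c$ so that the left side is at most $1/100$. On $\Omega$ we have $f=v+f_1+f_2$, with $f_1=wf^\flat+r_{\rm lo}$ and $f_2=f^\sharp+r_{\rm hi}$. These satisfy
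\[
\E\|f_1\|_{\beta_*}^2\le1/25,\qquad\E\|f_2\|^2\le Cm^{-1-6/d}.
\]
The function $f_1$ is independent of the $\lceil m/2\rceil$ unused gates and kinks. Approximating it with them gives
\[
\mathcal E(m)\le\tfrac2{25}\,\mathcal E(\lceil m/2\rceil)+Cm^{-1-6/d}.
\]
Since $\frac2{25}2^{1+6/d}<\frac12$, induction yields $\mathcal E(m)\le Cm^{-1-6/d}$.

Now let $\beta\le\beta_*$, and split $f$ at frequency $R=m^{2/d}$. The high part has $L_2$ norm at most $R^{-\beta}\|f\|_\beta$. The low part has $\|\cdot\|_{\beta_*}$ norm at most $CR^{\beta_*-\beta}\|f\|_\beta$. Therefore $\E\dist^2(f,\mathcal S_m)\le Cm^{-4\beta/d}\|f\|_\beta^2$. Lemma \ref{le:random} transfers this to $\T$, using $\dist(f,\T)\le\|f\|$ on the exceptional event. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{pf:low}

We may assume $\epsilon\le1$. Since $f$ is not affine, there are a unit vector $e$, a ball $B$ with $3B\subset\Omega$, and $\phi\in C_c^\infty(B)$ such that $\int\phi\,\partial_e^2f=1$.

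\medskip\noindent\textbf{Step 1: separation of the hyperplanes.}
Work with the modified functions of Lemma \ref{le:random}. A uniform direction in $\R^{d+1}$ lies within $t$ of a given two-dimensional subspace with probability $O(t^{d-1})$. A union bound in \eqref{eq:eta} gives $\mathbb P(\eta_k<t)\le CH^2t^{d-1}$. As $d-1>3$, it follows that $\E\eta_k^{-3}\le CH^{6/(d-1)}$. By Markov's inequality, with probability $1-O(H^{-\epsilon/4})$,
\begin{equation}\label{eq:good}
\sum_k\eta_k^{-3}\le H^{1+\frac6{d-1}+\frac\epsilon4}.
\end{equation}
Assume \eqref{eq:good} from now on, and put $R_k=H^{\epsilon/4}/\eta_k$. Then $1/\eta$ and all the $R_k$ are bounded by a power of $H$ that depends only on $d$.

\medskip\noindent\textbf{Step 2: the test function.}
Let $N$ be large. Choose an even $\chi\in C_c^\infty(-1,1)$ that equals one near zero and satisfies
\[
\int_0^1s^p\chi(s)\,ds=0\qquad(0\le p<N).
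\]
Such a function is obtained by correcting a bump with a function supported in $\{1/2<|s|<1\}$. All moments of order less than $N$ then vanish for each of
\[
\chi,\qquad\chi',\qquad\chi'',\qquad\chi(s)\one[s>0],\qquad\sigma(s)\chi'(s).
\]
Define
\[
F_k=\phi\,\chi(R_k\ell_k),\qquad F=\phi-\sum_kF_k,\qquad u=\partial_e^2F .
\]
Call a quantity \emph{negligible} if it is $O(H^{C_0-\epsilon N/4})$, with $C_0$ depending only on $d$. The implicit constant may depend on $N$. Every use of Lemma \ref{le:osc} below has $R\eta\gtrsim H^{\epsilon/4}$, and so gives a negligible bound.

\medskip\noindent\textbf{Step 3: $u$ is almost orthogonal to $\mathcal U$.}
Affine functions are orthogonal to $u$. For $i\ne j$, integrate by parts twice on the wedge $\{\ell_i>0,\ \ell_j>0\}$. Since $\ell_j$ vanishes on $\Sigma_j$,
\begin{equation}\label{eq:green}
\Bigl|\int u\,g_i\sigma(\ell_j)\Bigr|\le\Bigl|\int_{\Sigma_i}\sigma(\ell_j)\,\partial_eF\Bigr|+\Bigl|\int_{\Sigma_i}g_jF\Bigr|+\Bigl|\int_{\Sigma_j}g_iF\Bigr| .
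\end{equation}
Near $\Sigma_i$ we have $F_i=\phi$, and hence $F=-\sum_{k\ne i}F_k$. Insert this into the two integrals over $\Sigma_i$, together with
\[
\partial_eF_k=\partial_e\phi\,\chi(R_k\ell_k)+R_k(\partial_e\ell_k)\,\phi\,\chi'(R_k\ell_k).
\]
For $k\ne i,j$, apply Lemma \ref{le:osc} with $E=\Sigma_i\cap\{\ell_j>0\}$ and the functions $\chi$ and $\chi'$. For $k=j$, apply it with $E=\Sigma_i$ and the functions $\chi(s)\one[s>0]$ and $\sigma(s)\chi'(s)$. Every term is negligible. The last integral in \eqref{eq:green} is handled by exchanging $i$ and $j$.

For an affine $q$ with $|q|\le1$, the same integration by parts bounds $|\int u\,g_iq|$ by $|\int_{\Sigma_i}q\,\partial_eF|+|\int_{\Sigma_i}F|$. Both are negligible by Lemma \ref{le:osc} with $E=\Sigma_i$. Since $u$ is supported in $B$, Lemma \ref{le:coef} shows that
\begin{equation}\label{eq:orth}
\sup_{v\in\mathcal U,\ \|v\|_\Omega\le1}\Bigl|\int uv\Bigr|\quad\text{is negligible.}
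\end{equation}

\medskip\noindent\textbf{Step 4: the norm of $u$ and its product with $f$.}
The function $\partial_e^2F_k$ is $O(R_k^2)$ and is supported on a set of measure $O(1/R_k)$. So $\|\partial_e^2F_k\|^2\lesssim R_k^3$.

For $k\ne l$, slice $\int\partial_e^2F_k\,\partial_e^2F_l$ along the hyperplanes $\{\ell_l=s\}$ with $|s|\le1/R_l$. We may assume $|\nabla\ell_l|\gtrsim1$, since otherwise $F_l=0$ for large $H$. The sine of the angle between $\ell_k$ and $\ell_l$ is at least $\max(\eta_k,\eta_l)$, while $|s|\le\eta_lH^{-\epsilon/4}$. So for large $H$, $\ell_k$ is $\eta_k/2$-far from every slice. On a slice, all functions of $\ell_l$ are constant. Lemma \ref{le:osc}, applied with $\chi$, $\chi'$ and $\chi''$, shows that these cross terms are negligible.

With $E=\R^d$, the lemma also shows that each $\int F_k\,\partial_e^2f$ is negligible. Now fix $N$ so large that all the negligible quantities above, and their sums, are $O(1/H)$. By \eqref{eq:good},
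\[
\|u\|^2\lesssim1+\sum_kR_k^3\lesssim H^{1+\frac6{d-1}+\epsilon},
\qquad
\int uf=\int F\,\partial_e^2f=1+O(1/H).
\]
Let $v$ be the orthogonal projection of $f$ onto $\mathcal U$ in $L_2(\Omega)$. Then $\|v\|_\Omega\le\|f\|_\Omega$, and \eqref{eq:orth} gives $\int u(f-v)=1+O(1/H)$. For large $H$,
\[
\dist(f,\mathcal U)\ge\frac1{2\|u\|}\ge H^{-\frac12-\frac3{d-1}-\epsilon}.
\]
The bound for $\T$ follows from \eqref{eq:incl}. \qed

\subsection{Proof of Theorem \ref{th:est}}

For (a), we use \citet[Theorem 11.3]{gyorfi}. Suppose that $|Y|\le M$, and let $\hat f$ be the least squares estimator over a fixed linear space $\mathcal F$, clipped to $[-M,M]$. Then, for a universal constant $c$,
\[
\E\|\hat f-f_*\|_{L_2(X)}^2\le cM^2\,\frac{(1+\log n)\dim\mathcal F}{n}+8\inf_{v\in\mathcal F}\|v-f_*\|_{L_2(X)}^2 .
\]
The fitted values before clipping are an orthogonal projection of the outcomes, and clipping does not increase the error. So we also have
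\[
\E\|\hat f-f_*\|_n^2\le M^2\,\frac{\dim\mathcal F}{n}+\inf_{v\in\mathcal F}\|v-f_*\|_{L_2(X)}^2 .
\]
Apply both bounds to $\mathcal F=\T$, conditionally on the initialization. Then use $\dim\T\le CH^2$, the bound on the density, and Theorem \ref{th:up}. Both $H^2/n$ and $H^{-4\beta/d}$ are of order $n^{-2\beta/(2\beta+d)}$, which proves (a).

For (b), note that $x_1^2/2$ lies in $\mathcal W^{\beta,\infty}(\Omega)$. By Theorem \ref{th:low}, it is enough to check that $4\beta/d>1+6/(d-1)$, that is,
\[
4\beta>d+6+\frac6{d-1}.
\]
For $d\ge8$ this follows from $4\beta\ge d+7$. For $d=6$ and $d=7$ we have $\beta\ge4$, and the right side is at most $14$. The inequality is strict, so powers of $\log n$ do not affect the conclusion. \qed

\end{document}
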